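\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{On the distance to $C$-Pareto dominating elements in decomposably $C$-antichain-convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ceparano and Quartieri proved that, for a convex cone $C$ containing zero, each point in the convex hull of a finite sum of $C$-antichain-convex sets is $C$-Pareto dominated by a point of the sum. This paper studies how close the dominating point can be chosen when $C$ is closed, pointed and of finite dimension $d$. Distance is measured by a strictly positive linear functional, in units of the largest gap of a summand. For every such cone and functional, the distance can be forced above $\sqrt{d}/7$. The worst distance $\omega(C)$ over all such functionals is at least a volume ratio $\Lambda(C)$ and at most an absolute constant times $\Lambda(C)\log(\e d/\Lambda(C))$. Products of Lorentz cones attain each of these two bounds up to constants. The paper also shows that $\omega(C)=d$ for polyhedral cones, and finds the order of $\omega(C)$ for all symmetric cones and, for each fixed $p$, for the $\ell_p$ cones.
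\end{abstract}

\section{Introduction}

A common way to treat a non-convex problem in mathematical economics is to solve its convexification and then return to a feasible point. Two guarantees on that last step are of interest: that the feasible point be \emph{near} the convexified solution, and that it be \emph{at least as good}. The first is the subject of the Shapley--Folkman--Starr theorem \cite{Starr}: a point in the convex hull of a sum of compact subsets of $\R^d$ is within Euclidean distance $\sqrt d$ of the sum when the summands have diameter at most one. The second is the subject of a theorem of Ceparano and Quartieri \cite{CQ}. The present paper determines how much nearness must be given up to have both.

Let $C$ be a convex cone containing zero, and write $x\leq y$ when $y-x\in C$. A set is $C$-antichain-convex \cite{CQ19} if it contains the segment between any two of its incomparable points. A finite sum $Y=Y_1+\ldots+Y_n$ of such sets is decomposably $C$-antichain-convex. Theorem 3 in \cite{CQ} states that every $y\in\co(Y)$ satisfies $y\leq z$ for some $z\in Y$, but gives no estimate of $z-y$. Suppose that $C$ is closed, pointed and of finite dimension $d$. Let $f$ be a price, that is, a linear functional positive on $C\setminus\{0\}$. Suppose also that $|f(b-a)|\leq1$ whenever $a$ and $b$ belong to a summand that does not contain the segment between them. We call \emph{overshoot constant} of $C$ the best bound $\omega(C)$ on $f(z-y)$ that can be guaranteed for all such $f$, $Y$ and $y$.

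The Shapley--Folkman argument gives $\omega(C)\leq d$. We first show---see Theorems \ref{LOW} and \ref{POLY}---that no cone and no price allow a bound below $\sqrt d/7$, and that $\omega(C)=d$ for every polyhedral cone. The $\sqrt d/7$ bound comes from a volume ratio $\Lambda(C)$, which compares a parallelepiped with edges in $C$ to the part of $C$ cut off by the endpoints of those edges. The main result---see Theorem \ref{MAIN}---is that this obstruction is nearly the only one. For every cone as above,
\[
\Lambda(C)\ \leq\ \omega(C)\ \leq\ A\,\Lambda(C)\log\frac{\e d}{\Lambda(C)},
\]
where $A$ is an absolute constant. The dominating point in the upper bound does not depend on the price. Theorem \ref{SHARP} shows that both inequalities are attained, up to constants, throughout the possible range of $d$ and $\Lambda(C)$. In particular, the logarithm cannot be removed.

For two standard families the same method gives the exact order. A symmetric cone whose irreducible factors have dimensions $d_j$ and ranks $r_j$ has overshoot constant of order $\sum_j\sqrt{d_jr_j}$ (Theorem \ref{SYM}). For fixed $1<p<\infty$, the cone $\{(t,x):\|x\|_p\leq t\}$ has overshoot constant of order $d^{\max\{1/p,1/2\}}$ (Theorem \ref{LP}). So every exponent between $1/2$ and $1$ occurs, and a cone and its dual can have different exponents.

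The closest general results concern norms rather than orders. Lower bounds for rounding by determinants and volumes are due to Lov\'asz, Spencer and Vesztergombi \cite{LSV} and to Banaszczyk \cite{Ban}, and Theorem \ref{LOW} adapts their covering argument. Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT} proved that the volume bound determines vector balancing constants of symmetric bodies up to a logarithm. Their theorem is the model for Theorem \ref{MAIN}. It does not apply here, as the error $z-y$ must lie in $C$, which includes no symmetric set with a nonzero element. We borrow from \cite{DNTT,RR23} the principle that large coordinate sections yield partial colorings, and from Reis and Rothvoss \cite{RR20} the idea of applying partial colorings to reweighted sums of positive elements.

One-sided rounding in the semidefinite order was studied in \cite{ALSW} and by Lau and Zhou \cite{LZ}. For summands $\{0,v_i\}$, with $v_i$ an $n\times n$ matrix of rank one, Theorem 1.8 in \cite{LZ} and the Shapley--Folkman lemma already give the bound $O(n^{3/2})$ contained in Theorem \ref{SYM}; that article also has examples showing its estimate to be tight. For general cones, Saunderson \cite{Sau} used self-concordant barriers in the related problem of sparsifying a sum; see \cite{Fri} for an account of later bounds, linear in the barrier parameter. We use barriers only in Sect. \ref{SSYM}. To our knowledge, neither a lower bound on the overshoot valid for all cones nor a nearly matching upper bound was previously available.

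Sect. \ref{PRE} fixes the notation and relates two volume parameters. Sect. \ref{SLOW} contains the lower bounds and Sect. \ref{SUP} the main result. Sect. \ref{SSYM} treats symmetric cones and the logarithmic factor, and Sect. \ref{SLP} treats the $\ell_p$ cones.

\section{\label{PRE}Preliminary definitions, notation and facts}

We write $a\lesssim b$ when $a\leq Ab$ for an absolute constant $A$, and $a\asymp b$ when $a\lesssim b\lesssim a$. A subscript $p$ allows the constants to depend on $p$. No constant has been optimized.

\paragraph*{Cones and prices\newline}

\noindent Let $V$ be a real vector space (RVS). An \textbf{ordering cone of dimension }$d$ in $V$ is a convex cone $C$ such that $C\cap-C=\{0\}$, the space $\spn(C)$ has finite dimension $d\geq1$, and $C$ is closed in $\spn(C)$. Its interior in $\spn(C)$ is $\ri(C)$. We write $y\leq z$, and say that $z$ \textbf{dominates} $y$, iff $z-y\in C$.

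The set of linear functionals on $\spn(C)$ that are nonnegative on $C$ is denoted by $C^{\ast}$. As $C$ is closed, $x\in\spn(C)$ belongs to $C$ iff $g(x)\geq0$ for all $g\in C^{\ast}$. A \textbf{price} is an $f\in C^{\ast}$ that is positive on $C\setminus\{0\}$. Prices exist, and $\{c\in C:f(c)\leq1\}$ is compact for each price $f$.

\paragraph*{Gaps and overshoot\newline}

\noindent A set $S\subseteq V$ is $C$\textbf{-antichain-convex} iff $\co\{a,b\}\subseteq S$ whenever $a,b\in S$ and $b-a\notin C\cup-C$. A \textbf{gap} of $S$ is a vector $b-a$ such that $a,b\in S$, $a\leq b$ and $\co\{a,b\}\not\subseteq S$. For instance, if $c\in C\setminus\{0\}$ then $\{0,c\}$ is $C$-antichain-convex and its only gap is $c$.

Given a price $f$, let $\omega(C,f)$ be the infimum of the numbers $T>0$ with the following property.

\begin{quote}
If $Y$ is a finite sum of $C$-antichain-convex sets all of whose gaps $c$ satisfy $f(c)\leq1$, then each $y\in\co(Y)$ is dominated by some $z\in Y$ with $f(z-y)\leq T$.
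\end{quote}

\noindent The \textbf{overshoot constant} of $C$ is
\[
\omega(C)=\sup\{\omega(C,f):f\text{ is a price}\}.
\]
In economic terms, a gap is an indivisibility and $f(z-y)$ is the value of the surplus needed to cover a convexified plan $y$ by a feasible one.

\paragraph*{Representations\newline}

\noindent Let $Y_1,\ldots,Y_n$ be $C$-antichain-convex and $Y=Y_1+\ldots+Y_n$. A \textbf{representation} of a point $y$ consists of nonempty finite sets $S_i\subseteq Y_i$ and positive weights $\lambda_i(a)$ such that
\[
\sum_{a\in S_i}\lambda_i(a)=1\ \text{ for all }i\qquad\text{and}\qquad y=\sum_{i=1}^n\sum_{a\in S_i}\lambda_i(a)a.
\]
Its \textbf{excess} is $\sum_i(\#S_i-1)$; when the excess is zero, $y\in Y$. The representation is \textbf{reduced} iff, for each $i$, no segment between two distinct points of $S_i$ is included in $Y_i$. In that case $S_i$ is totally ordered, and $b-a$ is a gap of $Y_i$ for all distinct $a\leq b$ in $S_i$.

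Lemma \ref{REP} is a variant of the Shapley--Folkman argument.

\begin{lemma}
\label{REP}Let $C$ be an ordering cone of dimension $d$ and $Y$ be the sum of the $C$-antichain-convex sets $Y_1,\ldots,Y_n$. Then each $y\in\co(Y)$ has a reduced representation of excess at most $d$.
\end{lemma}

\begin{proof}
As $\co(Y)=\co(Y_1)+\ldots+\co(Y_n)$, the point $y$ has a representation. Take one of least excess $N$. If two distinct points of $S_i$ spanned a segment in $Y_i$, replacing them by their weighted mean would lower the excess. So the representation is reduced.

The $N$ vectors $a-\min S_i$, with $a\in S_i\setminus\{\min S_i\}$, lie in $\spn(C)$. If $N>d$ they are linearly dependent. Then there are numbers $\mu_i(a)$, not all zero, with $\sum_{a\in S_i}\mu_i(a)=0$ for all $i$ and $\sum_i\sum_a\mu_i(a)a=0$. Adding a suitable multiple of them to the weights keeps all weights nonnegative and makes one vanish. This contradicts the minimality of $N$.
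\end{proof}

\begin{remark}
\label{TRIV}In a reduced representation of $y$, the point $z=\sum_i\max S_i$ belongs to $Y$ and
\[
0\leq z-y\leq\sum\nolimits_i(\max S_i-\min S_i).
\]
The last sum consists of one gap for each $i$ with $\#S_i\geq2$. So Lemma \ref{REP} gives $\omega(C)\leq d$. It also shows that only finite chains, translated into $\spn(C)$, need to be tested as summands. Hence $\omega(C)$ does not depend on $V$.
\end{remark}

\paragraph*{Volumes\newline}

\noindent The Lebesgue measure of $B\subseteq\R^m$ is $|B|$, its polar is $B^{\circ}=\{u:\langle u,x\rangle\leq1\text{ for all }x\in B\}$, and $\one=(1,\ldots,1)$. We use three classical inequalities for a convex body $B\subseteq\R^m$; see \cite[Chapter 10]{Sch} and \cite{BM}.

\begin{itemize}
\item \textbf{Blaschke--Santal\'o.} If the centroid of $B$ is $0$, then $|B||B^{\circ}|$ is at most the squared volume of the Euclidean unit ball, and hence at most $(2\pi\e/m)^m$.

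\item \textbf{Bourgain--Milman.} If $0\in\inte(B)$, then $|B||B^{\circ}|\geq(\kappa/m)^m$, where $\kappa>0$ is an absolute constant.

\item \textbf{Rogers--Shephard.} $|B-B|\leq\binom{2m}{m}|B|\leq4^m|B|$.
\end{itemize}

Let $C$ be an ordering cone of dimension $d$. For $v=(v_1,\ldots,v_m)\in C^m$ and $t\in\R^m$, write $t\cdot v=\sum_it_iv_i$ and put
\begin{align*}
M(v)&=\{t\in\R^m:t\cdot v\in C\},\\
K(v)&=\{t\in M(v):\langle\one,t\rangle\leq1\},\\
D(v)&=\{(g(v_1),\ldots,g(v_m)):g\in C^{\ast}\text{ and }g(\one\cdot v)\leq1\}.
\end{align*}
These sets are convex, and $t\in M(v)$ iff $\langle\gamma,t\rangle\geq0$ for all $\gamma\in D(v)$. Define
\begin{align*}
\Lambda(C)&=\sup\{|K(v)|^{-1/m}:m\geq1,\ v\in C^m\},\\
\sigma_m(C)&=\sup\{k\,|D(v)|^{1/k}:k\geq m,\ v\in C^k\},
\end{align*}
where an infinite volume contributes $0$ to $\Lambda(C)$. We write $\sigma_m$ when the cone is clear.

\begin{remark}
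\label{FIN}The simplex $\{t\in\R^m_+:\langle\one,t\rangle\leq1\}$ includes $D(v)$ and is included in $K(v)$. If $|K(v)|<\infty$ then $K(v)$ is bounded, so $\langle\one,t\rangle>0$ on $M(v)\setminus\{0\}$ and the $v_i$ are linearly independent. Also, $|D(v)|>0$ iff the $v_i$ are linearly independent, as $C^{\ast}$ has interior points. Therefore $0<\Lambda(C)<\infty$ and
\[
\e\geq\sigma_1\geq\ldots\geq\sigma_d>0=\sigma_{d+1}.
\]
\end{remark}

\begin{remark}
\label{PERT}An upper bound on $|D(v)|$ valid for all $v\in\ri(C)^m$ is valid for all $v\in C^m$. Indeed, when $|D(v)|>0$, it is approximated by volumes of polytopes in $\inte(D(v))$. The vertices of such a polytope have the form $(g(v_i))_i$ with $g(\one\cdot v)<1$, and the points $(g(v_i'))_i$ belong to $D(v')$ for all $v'\in C^m$ near $v$.
\end{remark}

\begin{lemma}
\label{DUAL}Let $C$ be an ordering cone.

\begin{enumerate}
\item Suppose $v\in C^m$ and $|D(v)|>0$. Let $h$ be the centroid of $D(v)$ and put $K_h=\{t\in M(v):\langle h,t\rangle\leq1\}$. Then $|D(v)||K_h|\leq(2\pi\e/m)^m$.

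\item $m\sigma_m\leq2\pi\e\,\Lambda(C)$ for all $m$.

\item $\Lambda(C)\lesssim\max_m m\sigma_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $t\in K_h$ and $\gamma\in D(v)$ then $\langle-t,\gamma-h\rangle\leq\langle t,h\rangle\leq1$. So $-K_h\subseteq(D(v)-h)^{\circ}$, and the Blaschke--Santal\'o inequality applies.

2. Let $k\geq m$ and $v\in C^k$ with $|D(v)|>0$. The centroid $h$ has positive coordinates with sum at most $1$, so $\prod_ih_i\leq k^{-k}$. Put $v_i'=v_i/h_i$. The map $t\mapsto(h_it_i)_i$ sends $K_h$ onto $K(v')$. Hence $|K_h|\geq k^k|K(v')|\geq(k/\Lambda(C))^k$. Part 1 now gives $k|D(v)|^{1/k}\leq2\pi\e\Lambda(C)/k\leq2\pi\e\Lambda(C)/m$.

3. Let $v\in C^m$ with $|K(v)|<\infty$. The point $t_0=\one/(2m)$ is interior to $K(v)$. Take $u\in(K(v)-t_0)^{\circ}$ and put $\lambda=1+\langle u,t_0\rangle$. Then $\langle u,t\rangle\leq\lambda$ on $K(v)$, and in particular $\lambda\geq0$. So $\lambda\one-u$ is nonnegative on $\{t\in M(v):\langle\one,t\rangle=1\}$, and hence on $M(v)$ by Remark \ref{FIN}. It therefore lies in the closed cone generated by $D(v)$. Its coordinates have sum $m(2-\lambda)\leq2m$, so $\lambda\one-u\in2m\cl(D(v))$.

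The affine map $u\mapsto\lambda\one-u$ multiplies volumes by $1-\langle t_0,\one\rangle=1/2$. Thus
\[
|(K(v)-t_0)^{\circ}|\leq2(2m)^m|D(v)|\leq(4\sigma_m)^m.
\]
The Bourgain--Milman inequality gives $|K(v)|^{-1/m}\leq4m\sigma_m/\kappa$.
\end{proof}

\section{\label{SLOW}Lower bounds}

Theorem \ref{LOW} shows that no ordering cone allows an overshoot of smaller order than $\sqrt d$. Theorem \ref{POLY} shows that the bound in Remark \ref{TRIV} is exact for polyhedral cones. Both use only summands with two points.

\begin{theorem}
\label{LOW}Let $C$ be an ordering cone of dimension $d$.

\begin{enumerate}
\item Then $\omega(C)\geq\Lambda(C)$.

\item For each price $f$ there exists $v\in C^d$ such that $f(v_i)=1$ for all $i$ and $|K(v)|^{-1/d}>\sqrt d/7$. Consequently, $\Lambda(C)>\sqrt d/7$ and $\omega(C,f)>\sqrt d/7$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $v_1,\ldots,v_m\in C$ are linearly independent and $f$ is a price with $f(v_i)=1$ for all $i$. We first prove that
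\begin{equation}
\omega(C,f)\geq|K(v)|^{-1/m}.\label{COV}
\end{equation}
Let $T>\omega(C,f)$ and $Y=\{0,v_1\}+\ldots+\{0,v_m\}$. For each $t\in[0,1]^m$ the point $t\cdot v$ is in $\co(Y)$, so there is $\xi\in\{0,1\}^m$ with $\xi-t\in TK(v)$. The cubes $\xi-[0,1]^m$ have disjoint interiors. Hence
\[
1\leq\sum\nolimits_{\xi}\big|(\xi-[0,1]^m)\cap TK(v)\big|\leq T^m|K(v)|,
\]
and (\ref{COV}) follows.

1. Let $v\in C^m$ with $|K(v)|<\infty$. By Remark \ref{FIN}, the $v_i$ are linearly independent and the subspace $\{t\cdot v:\langle\one,t\rangle=0\}$ meets $C$ only at $0$. Separating this subspace strictly from a compact base of $C$, we obtain a price that vanishes on it. That price takes one positive value at all the $v_i$, which we normalize to $1$. Now apply (\ref{COV}).

2. Put $B=\{c\in C:f(c)\leq1\}$ and let $X$ be uniformly distributed on $B$. Identify $\spn(C)$ linearly with $\R^d$ so that $\E XX^{\top}$ is the identity. Jensen's inequality gives
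\[
(2\pi)^{d/2}\geq\int_B\e^{-\|x\|_2^2/2}\,dx\geq|B|\,\e^{-d/2}.
\]
For independent copies $X_1,\ldots,X_d$ of $X$, expanding the determinant gives $\E\det(X_1,\ldots,X_d)^2=d!$. So some $x_1,\ldots,x_d\in B$ have $|\det(x_1,\ldots,x_d)|\geq\sqrt{d!}$. Put $v_i=x_i/f(x_i)$; then also $|\det v|\geq\sqrt{d!}$. Therefore
\[
|K(v)|=\frac{|B|}{|\det v|}\leq\frac{(2\pi\e)^{d/2}}{\sqrt{d!}}\leq\Big(\frac{2\pi\e^2}{d}\Big)^{d/2}.
\]
As $2\pi\e^2<49$, the assertions follow from (\ref{COV}).
\end{proof}

\begin{theorem}
\label{POLY}Let $C$ be a polyhedral ordering cone of dimension $d$. Then $\omega(C)=d$.
\end{theorem}

\begin{proof}
Take faces $\{0\}=F_0\subsetneq F_1\subsetneq\ldots\subsetneq F_d=C$. They are exposed, so there are $g_i\in C^{\ast}$ with $C\cap\ker g_i=F_{i-1}$ and $w_i\in F_i$ with $g_i(w_i)=1$. For small $\varepsilon>0$ put $v_j=\varepsilon^jw_j$ and $h_i=\varepsilon^{-i}g_i$. Then $h_i(v_j)$ equals $0$ for $j<i$, equals $1$ for $j=i$, and is $O(\varepsilon)$ for $j>i$. As $g_1$ is a price, so is $f=\sum_ih_i$, and $f(v_j)=1+O(\varepsilon)$.

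Let $Y=\sum_j\{0,v_j\}$ and $y=\sqrt{\varepsilon}\sum_jv_j$. If $z=\sum_{j\in J}v_j$ dominates $y$, then $h_i(z)\geq\sqrt\varepsilon$ for all $i$. For small $\varepsilon$ this forces $J=\{1,\ldots,d\}$. So $f(z-y)/\max_jf(v_j)$ tends to $d$ as $\varepsilon\to0$, and $\omega(C)\geq d$. Remark \ref{TRIV} gives the reverse inequality.
\end{proof}

Note that the price in the last proof varies with $\varepsilon$: Theorem \ref{POLY} concerns $\omega(C)$, and not $\omega(C,f)$ for a given $f$.

\section{\label{SUP}Existence of near $C$-Pareto dominating elements}

\subsection{Partial rounding}

Lemma \ref{PART} is a partial coloring statement of the kind found in \cite{DNTT,RR23}; we give a direct proof. Lemma \ref{STEP} uses it to remove a fixed fraction of the excess of a representation while moving upward.

\begin{lemma}
\label{PART}Let $C$ be an ordering cone of dimension $d$. Suppose $1\leq m\leq d$ and $v\in C^m$, and put $s=16\sigma_{\lceil m/2\rceil}$. Then there exists $u\in[-1,1]^m$, with at least $m/2$ coordinates in $\{-1,1\}$, such that
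\begin{equation}
-s(\one\cdot v)\leq u\cdot v\leq s(\one\cdot v).\label{INT}
\end{equation}
\end{lemma}

\begin{proof}
Let $B_1$ be the unit ball of $\ell_1^m$. Put
\[
S=s^{-1}\cl(D(v)-D(v))\quad\text{and}\quad B=\co(S\cup B_1).
\]
Each $u\in B^{\circ}$ lies in $[-1,1]^m$. As $0\in D(v)$, it also satisfies $|g(u\cdot v)|\leq s\,g(\one\cdot v)$ for all $g\in C^{\ast}$, which is (\ref{INT}). So it suffices to rule out that every $u\in B^{\circ}$ has $|u_i|<1$ for more than $m/2$ indices. Suppose this is the case.

Write $P_I$ for the projection on the coordinates in $I$. Let $\xi\in B_1\setminus\{0\}$. Then $\xi=\rho\xi'$ with $0<\rho\leq1$ and $\xi'$ on the boundary of $B$. Choose $u\in B^{\circ}$ with $\langle u,\xi'\rangle=1$ and put $I=\{i:|u_i|<1\}$. The point $\xi'$ is a convex combination of a point of $S$ and of vertices of $B_1$. Each vertex with positive weight has scalar product $1$ with $u$, so it is supported outside $I$. As $S$ is convex and contains $0$, we get $P_I\xi\in P_IS$. Thus $B_1$ is covered by the sets $\{\xi\in B_1:P_I\xi\in P_IS\}$ with $\#I>m/2$.

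Let $\#I=k>m/2$ and $v_I=(v_i)_{i\in I}$. Then $P_ID(v)\subseteq D(v_I)$, and the Rogers--Shephard inequality gives
\[
|P_IS|\leq\Big(\frac{4\sigma_{\lceil m/2\rceil}}{sk}\Big)^k=(4k)^{-k}\leq(2m)^{-k}.
\]
The other $m-k$ coordinates of $\xi$ lie in the unit ball of $\ell_1^{m-k}$. Therefore
\[
\frac{2^m}{m!}\leq\sum_{k>m/2}\binom mk\frac{2^{m-k}}{(m-k)!}(2m)^{-k}.
\]
As $m!/(m-k)!\leq m^k$, this yields $1\leq\sum_{k>m/2}\binom mk4^{-k}<1$: a contradiction.
\end{proof}

\begin{lemma}
\label{STEP}Let $C$ be an ordering cone of dimension $d$ and $Y_1,\ldots,Y_n$ be $C$-antichain-convex. Let $G$ be the convex hull of $0$ and all their gaps. Suppose $y$ has a reduced representation of excess $N$, where $1\leq N\leq d$. Then there exist $c\in G$ and a point $y'$, with a reduced representation of excess at most $7N/8$, such that
\[
y\leq y'\leq y+32N\sigma_{\lceil N/4\rceil}\,c.
\]
\end{lemma}

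\begin{proof}
In each $S_i$ choose $\lfloor\#S_i/2\rfloor$ disjoint pairs. List all these pairs as $a_j\leq b_j$ for $j=1,\ldots,m$, and note that $N/2\leq m\leq N$. Put $s=16\sigma_{\lceil m/2\rceil}$. As $2sm\leq32N\sigma_{\lceil N/4\rceil}$, it suffices to obtain $y\leq y'\leq y+2sm\,c$.

\smallskip\noindent$\bullet$\quad Suppose $2s\geq1$. Take $y'=\sum_i\max S_i$, which has a representation of excess zero. At most $m$ of the $S_i$ have more than one point. So Remark \ref{TRIV} gives $y\leq y'\leq y+mc\leq y+2sm\,c$ for some $c\in G$.

\smallskip\noindent$\bullet$\quad Suppose $2s<1$. Put $c_j=b_j-a_j\in G$, let $\mu_j\leq1/2$ be the smaller of the weights of $a_j$ and $b_j$, and put $w=\sum_j\mu_jc_j$. We change the weights twice.

First transfer the weight $2s\mu_j$ from $a_j$ to $b_j$ for each $j$. All weights stay positive and the represented point becomes $y+2sw$. The smaller weight in the $j$-th pair is now some $\mu_j'\leq2\mu_j$.

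Next apply Lemma \ref{PART} to $v_j=\mu_j'c_j$. As $\one\cdot v\leq2w$, the resulting $u$ satisfies
\[
-2sw\leq u\cdot v\leq2sw.
\]
Transfer the signed weight $u_j\mu_j'$ from $a_j$ to $b_j$. All weights stay nonnegative. For each $j$, at least one of the values $u_j=1$ and $u_j=-1$ makes a weight vanish. Replacing $u$ by $-u$ if necessary, at least $m/4\geq N/8$ weights vanish. Deleting the corresponding points leaves a reduced representation, of excess at most $7N/8$, of
\[
y'=y+2sw+u\cdot v.
\]
Finally $y\leq y'\leq y+4sw\leq y+2sm\,c$, where $c=\frac1m\sum_jc_j\in G$.
\end{proof}

\subsection{Main result}

Theorem \ref{UP} is a quantitative form, for ordering cones, of Theorem 3 in \cite{CQ}. Its bound is an inequality in the order of $C$, so one dominating point serves all prices. Theorem \ref{MAIN} compares that bound with the lower bound of Sect. \ref{SLOW}.

\begin{theorem}
\label{UP}Let $V$ be a RVS and $C$ be an ordering cone of dimension $d$ in $V$. Put $T=1024(\sigma_1+\ldots+\sigma_d)$. Suppose $Y$ is the sum of the $C$-antichain-convex sets $Y_1,\ldots,Y_n$, and let $G$ be the convex hull of $0$ and all their gaps. Then for each $y\in\co(Y)$ there exist $z\in Y$ and $c\in G$ such that
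\[
y\leq z\leq y+Tc.
\]
In particular, $\omega(C)\leq T$.
\end{theorem}

\begin{proof}
Start from the representation in Lemma \ref{REP} and apply Lemma \ref{STEP} until the excess is zero. The final point $z$ belongs to $Y$ and dominates $y$. The successive excesses $d\geq N_0>\ldots>N_l=0$ satisfy $N_j\leq8(N_j-N_{j+1})$ for $j<l$. As $\sigma_m$ is nonincreasing in $m$,
\[
\sum_{j<l}32N_j\sigma_{\lceil N_j/4\rceil}\leq256\sum_{j<l}(N_j-N_{j+1})\sigma_{\lceil N_j/4\rceil}\leq256\sum_{k=1}^d\sigma_{\lceil k/4\rceil}\leq T.
\]
Since $G$ is convex and contains $0$, adding the bounds of Lemma \ref{STEP} gives $z\leq y+Tc$ for some $c\in G$.
\end{proof}

\begin{theorem}
\label{MAIN}Let $C$ be an ordering cone of dimension $d$ and let $T$ be as in Theorem \ref{UP}. Then $\sqrt d/7<\Lambda(C)\leq d$ and
\[
\Lambda(C)\leq\omega(C)\leq T\lesssim\Lambda(C)\log\frac{\e d}{\Lambda(C)}.
\]
\end{theorem}

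\begin{proof}
By Remark \ref{TRIV} and Theorems \ref{LOW} and \ref{UP}, only the last inequality remains. Write $\Lambda=\Lambda(C)$. Remark \ref{FIN} and part 2 of Lemma \ref{DUAL} give $\sigma_m\leq2\pi\e\min\{1,\Lambda/m\}$. So
\[
\sum_{m=1}^d\sigma_m\leq2\pi\e\int_0^d\min\{1,\Lambda/t\}\,dt=2\pi\e\,\Lambda\log\frac{\e d}{\Lambda},
\]
as required.
\end{proof}

\section{\label{SSYM}On symmetric cones}

We estimate $\sigma_m$ for products of cones in Sect. \ref{SPROD}. This gives the order of $\omega(C)$ for symmetric cones in Sect. \ref{SORD}, and the sharpness of Theorem \ref{MAIN} in Sect. \ref{SLOG}.

\subsection{Preliminary definitions}

A $\nu$\textbf{-barrier} for an ordering cone $C$ is a $\nu$-logarithmically homogeneous self-concordant barrier $F:\ri(C)\to\R$. We need only the following properties. The function $F$ is convex, is three times continuously differentiable and tends to $+\infty$ at the relative boundary of $C$. It satisfies $F(\tau x)=F(x)-\nu\log\tau$ for $\tau>0$, and hence $F'(x)[x]=-\nu$. Finally, by \cite[Theorem 5.1.14]{Nes},
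\begin{equation}
F''(x)[c,c]^{1/2}\leq-F'(x)[c]\quad\text{for all }x\in\ri(C)\text{ and }c\in C.\label{SC}
\end{equation}

A \textbf{symmetric cone} is the cone of squares of a Euclidean Jordan algebra. It is a product of \textbf{irreducible} symmetric cones, which correspond to the simple algebras. Let $J$ be a simple algebra of dimension $d$ and rank $r$, with unit $\iota$ and scalar product $\tr(x\circ y)$. We recall these facts from \cite[Chapters III and IV]{FK}.

\begin{itemize}
\item The cone of squares is self-dual, and each element of $J$ is a linear combination of the members of some Jordan frame.

\item The automorphisms of $J$ preserve the cone, the trace and the scalar product, and act transitively on ordered Jordan frames.

\item A Jordan frame $c_1,\ldots,c_r$ consists of idempotents of trace and norm one, with zero pairwise products and sum $\iota$. It gives an orthogonal decomposition $J=\bigoplus_i\R c_i\oplus\bigoplus_{i<j}J_{ij}$. Each unit vector $x\in J_{ij}$ satisfies $\tr x=0$, $(c_i+c_j)\circ x=x$ and $x^2=(c_i+c_j)/2$.
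\end{itemize}

\noindent Moreover, $-\log\det$ is an $r$-barrier for the cone \cite{Gul}. The real positive semidefinite $n\times n$ matrices form an irreducible symmetric cone of rank $n$. For $n\geq3$, the \textbf{Lorentz cone} $\mathcal{L}_n=\{(t,x)\in\R\times\R^{n-1}:\|x\|_2\leq t\}$ is one of rank $2$.

\subsection{\label{SPROD}Products of cones}

\begin{lemma}
\label{ADD}Let $C_1$ and $C_2$ be ordering cones. Then $\omega(C_1\times C_2)\geq\omega(C_1)+\omega(C_2)$.
\end{lemma}

\begin{proof}
Let $0<T_j<\omega(C_j)$. For $j=1,2$ there are a price $f_j$, a sum $Y^j$ of $C_j$-antichain-convex sets whose gaps have price at most $1$, and $y_j\in\co(Y^j)$ such that $f_j(z_j-y_j)>T_j$ whenever $z_j\in Y^j$ dominates $y_j$. Place the summands in the respective factors of the product space. They are $(C_1\times C_2)$-antichain-convex and their sum is $Y^1\times Y^2$. For the price $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ their gaps have price at most $1$, while $f(z-(y_1,y_2))>T_1+T_2$ for every $z\in Y^1\times Y^2$ dominating $(y_1,y_2)$.
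\end{proof}

An upper bound for a product does not follow in the same way, since one summand can have components in all factors. Lemma \ref{BAR} deals with this by weighting the factors according to a scale $\theta$.

\begin{lemma}
\label{BAR}Let $C=C_1\times\ldots\times C_l$, where $C_j$ is an ordering cone of dimension $d_j$ with a $\nu_j$-barrier. Put $\rho_j=\sqrt{d_j/\nu_j}$ and, for $\theta>0$,
\[
W(\theta)=\sum_{j=1}^l\sqrt{d_j\nu_j}\,\min\{\theta/\rho_j,\rho_j/\theta\}^{1/2}.
\]

\begin{enumerate}
\item If $m\geq\theta W(\theta)$ then $\sigma_m(C)\leq23/\theta$.

\item $\omega(C)\lesssim\sum_j\sqrt{d_j\nu_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. It suffices to show that $m|D(v)|^{1/m}\leq23/\theta$ for every $m\geq\theta W(\theta)$ and $v\in C^m$. By Remark \ref{PERT} we can assume that $v\in\ri(C)^m$, and we can also assume that $|D(v)|>0$. Put
\[
\alpha_j=\min\{1,\rho_j^2/\theta^2\},\qquad\nu=\sum\nolimits_j\alpha_j\nu_j,\qquad R=\prod\nolimits_j\alpha_j^{-d_j}.
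\]
We have $\theta\alpha_j\nu_j=\sqrt{d_j\nu_j}\min\{\theta/\rho_j,\rho_j/\theta\}$ and $d_j=\rho_j\sqrt{d_j\nu_j}$. Using $\log x\leq\sqrt x$, we get
\begin{equation}
\nu\leq\frac{W(\theta)}{\theta}\leq\frac m{\theta^2}\quad\text{and}\quad\log R=2\sum_{\rho_j<\theta}d_j\log\frac{\theta}{\rho_j}\leq2\theta W(\theta)\leq2m.\label{NUR}
\end{equation}

On the nonempty open cone $U=\{t\in\R^m:t\cdot v\in\ri(C)\}$, let $\Phi_j(t)$ be the value of the $j$-th barrier at the $j$-th component of $t\cdot v$. Put $\Phi=\sum_j\alpha_j\Phi_j$. With $h$ and $K_h$ as in Lemma \ref{DUAL}, consider the open set
\[
\Omega=\{t\in U:-\nabla\Phi(t)\in h+\inte(D(v))\}.
\]

We claim that $-\nabla\Phi$ maps $\Omega$ onto $h+\inte(D(v))$. Let $\gamma$ be in the latter set. As $h$ is interior to $D(v)$, there is $\beta>0$ with $\langle\gamma,t\rangle\geq\langle h,t\rangle\geq\beta\|t\|_2$ on $M(v)$. By convexity and logarithmic homogeneity, $\Phi(t)+\nu\log\|t\|_2$ is bounded below on $U$. So $\Phi(t)+\langle\gamma,t\rangle$ tends to $+\infty$ at infinity, as well as at the boundary of $U$. It has a minimizer, and there $-\nabla\Phi=\gamma$. The claim follows.

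Now let $t\in\Omega$ and $\gamma=-\nabla\Phi(t)$. Then $\langle h,t\rangle\leq\langle\gamma,t\rangle=\nu$, so $\Omega\subseteq\nu K_h$. The matrix $H_j=\nabla^2\Phi_j(t)$ is positive semidefinite of rank at most $d_j$. For positive semidefinite $H$, the polynomial $\tau\mapsto\det(H+\tau H_j)$ has nonnegative coefficients and degree at most $d_j$. Applying this to one index at a time gives
\[
\det\Big(\sum\nolimits_j\alpha_jH_j\Big)\leq R\det\Big(\sum\nolimits_j\alpha_j^2H_j\Big).
\]
By (\ref{SC}), the numbers $-\alpha_j\partial_i\Phi_j(t)$ are nonnegative and the $i$-th diagonal entry of $\sum_j\alpha_j^2H_j$ is at most $\sum_j(\alpha_j\partial_i\Phi_j(t))^2\leq\gamma_i^2$. As $\sum_i\gamma_i\leq2$, Hadamard's inequality yields
\[
\det\nabla^2\Phi(t)\leq R\prod\nolimits_i\gamma_i^2\leq R\,(2/m)^{2m}.
\]

The volume of the image of $\Omega$ is at most the integral of the Jacobian, so
\[
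|D(v)|\leq R\,(2/m)^{2m}\nu^m|K_h|.
\]
Multiplying by $|D(v)|$ and using part 1 of Lemma \ref{DUAL} and (\ref{NUR}), we obtain
\[
m^2|D(v)|^{2/m}\leq\frac{8\pi\e\,\nu R^{1/m}}{m}\leq\frac{8\pi\e^3}{\theta^2}<\frac{23^2}{\theta^2}.
\]

2. By part 1, at most $\theta W(\theta)$ indices $m$ have $\sigma_m>23/\theta$. Therefore
\[
\sum_m\sigma_m=\int_0^\infty\#\{m:\sigma_m>s\}\,ds\leq23\int_0^\infty W(\theta)\frac{d\theta}{\theta}=92\sum_j\sqrt{d_j\nu_j}.
\]
Theorem \ref{UP} completes the proof.
\end{proof}

\subsection{\label{SORD}The order of the overshoot constant}

\begin{theorem}
\label{SYM}Let $C$ be a symmetric cone whose irreducible factors have dimensions $d_1,\ldots,d_l$ and ranks $r_1,\ldots,r_l$. Then
\[
\frac16\sum_{j=1}^l\sqrt{d_jr_j}\leq\omega(C)\lesssim\sum_{j=1}^l\sqrt{d_jr_j}.
\]
\end{theorem}

\begin{proof}
The upper bound is part 2 of Lemma \ref{BAR}. By Lemma \ref{ADD} and Theorem \ref{LOW}, it remains to show that $\Lambda(C)\geq\sqrt{dr}/6$ when $C$ is irreducible of dimension $d$ and rank $r$.

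Put $B=\{x\in C:\tr x\leq1\}$. Its centroid $h$ is fixed by all automorphisms. Writing $h$ in a Jordan frame and permuting the frame, we see that $h=\beta\iota$, where $\beta r=\tr h\leq1$. For $x,x'\in B$, self-duality gives $\langle-rx,x'-h\rangle\leq r\beta\tr x\leq1$. So $-rB\subseteq(B-h)^{\circ}$, and the Blaschke--Santal\'o inequality gives
\[
r^d|B|^2\leq(2\pi\e/d)^d.
\]

Fix a Jordan frame and an orthonormal basis of each $J_{ij}$. Let $v$ consist of $c_1,\ldots,c_r$ and of the elements $(c_i+c_j)/2+x/\sqrt2$, where $i<j$ and $x$ runs through the basis of $J_{ij}$. These $d$ elements are idempotents of trace one, so they belong to $C$. Their matrix in the chosen orthonormal basis of $J$ is triangular, with determinant $2^{-(d-r)/2}$. Hence
\[
|K(v)|=2^{(d-r)/2}|B|\leq\Big(\frac{4\pi\e}{dr}\Big)^{d/2},
\]
and $4\pi\e<36$.
\end{proof}

So Lorentz cones have overshoot constant of order $\sqrt d$, and part 2 of Theorem \ref{LOW} is optimal up to its constant. The cone of positive semidefinite $n\times n$ matrices has overshoot constant of order $n^{3/2}\asymp d^{3/4}$.

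\subsection{\label{SLOG}On the logarithmic factor}

Theorem \ref{SHARP} gives pairs of cones with comparable dimensions and comparable values of $\Lambda$, one at each end of the estimate in Theorem \ref{MAIN}.

\begin{theorem}
\label{SHARP}Let $k$ and $l$ be positive integers and put $L=2^kl$. Consider the cones
\[
C'=(\mathcal{L}_{4^k})^{l}\quad\text{and}\quad C''=\prod_{j=1}^k(\mathcal{L}_{4^j})^{L/2^j},
\]
of dimensions $d'=2^kL$ and $d''=(2^{k+1}-2)L$.

\begin{enumerate}
\item $\Lambda(C')\asymp\omega(C')\asymp L$.

\item $\Lambda(C'')\asymp L$ and $\omega(C'')\asymp kL\asymp\Lambda(C'')\log(\e d''/\Lambda(C''))$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Theorem \ref{SYM} gives $\omega(C')\asymp L$, so we only need $L\lesssim\Lambda(C')$. Put $n=4^k$. By Theorem \ref{LOW} there is $v\in(\mathcal{L}_n)^n$ with $|K(v)|^{-1/n}\geq\sqrt n/7$. Let $\bar v$ consist of one copy of $v$ in each of the $l$ factors, so that $M(\bar v)=M(v)^l$. From the identity
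\[
n!\,|K(v)|=\int_{M(v)}\e^{-\langle\one,t\rangle}\,dt
\]
and its analogue for $\bar v$, we get $(nl)!\,|K(\bar v)|=(n!\,|K(v)|)^l$. As $(nl)!\geq(nl/\e)^{nl}$ and $n!\leq n^n$,
\[
\Lambda(C')\geq\frac l\e\cdot\frac{\sqrt n}{7}=\frac L{7\e}.
\]

2. Theorem \ref{SYM} gives $\omega(C'')\asymp kL$. As $C'$ is a factor of $C''$, we have $\Lambda(C'')\geq\Lambda(C')\geq L/(7\e)$. Apply Lemma \ref{BAR} to $C''$, with a $2$-barrier on each Lorentz cone. Grouping equal factors and writing $\rho_j=2^j/\sqrt2$, we find that for all $\theta>0$
\[
W(\theta)=\sqrt2L\sum_{j=1}^k\min\{\theta/\rho_j,\rho_j/\theta\}^{1/2}\leq\frac{2\sqrt2L}{1-2^{-1/2}}<10L.
\]
Taking $\theta=m/(10L)$ gives $m\sigma_m(C'')\leq230L$ for all $m$. So $\Lambda(C'')\lesssim L$ by part 3 of Lemma \ref{DUAL}. Finally, $\log(\e d''/\Lambda(C''))$ is at least $1$ and differs from $k\log2$ by a bounded amount, so it has order $k$.
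\end{proof}

As $k$ and $l$ vary, the pairs $(2^kL,L)$ come within a constant factor of every pair $(d,\Lambda)$ with $d\geq1$ and $\sqrt d/7\leq\Lambda\leq d$. Hence no estimate of $\omega(C)$ that uses only the orders of $d$ and $\Lambda(C)$ can improve either side of Theorem \ref{MAIN}.

\section{\label{SLP}On $\ell_p$ cones}

\subsection{Preliminary definitions}

For $d\geq2$ and $1\leq p\leq\infty$, put
\[
C_p^d=\{(t,x)\in\R\times\R^{d-1}:\|x\|_p\leq t\}.
\]
For $1<p<\infty$ and $\alpha\in\R$, define the nonnegative function
\[
\varphi_\alpha(h)=\frac{|\alpha+h|^p-|\alpha|^p}{p}-\sgn(\alpha)|\alpha|^{p-1}h.
\]
In this section $u_1,\ldots,u_m$ are independent and uniformly distributed on $[-1,1]$.

\begin{lemma}
\label{AVG}Let $1<p<\infty$ and $r=\min\{p,2\}$. Suppose $\alpha,h_1,\ldots,h_m$ are real and $\beta_1,\ldots,\beta_m\geq0$ satisfy $\sum_i\beta_i^r\leq1$. Then
\[
\E\,\varphi_\alpha\Big(\sum\nolimits_iu_i\beta_ih_i\Big)\lesssim_p\sum\nolimits_i\beta_i^r\varphi_\alpha(h_i).
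\]
\end{lemma}

\begin{proof}
For $\alpha\neq0$ we have $\varphi_\alpha(h)=|\alpha|^p\varphi_1(h/\alpha)$, and the case $\alpha=0$ follows by continuity. So let $\alpha=1$. Put $\psi(h)=h^2+|h|^p$ if $p\geq2$ and $\psi(h)=\min\{h^2,|h|^p\}$ if $p<2$. The ratio $\varphi_1/\psi$ is continuous and positive off $0$, with finite positive limits at $0$ and $\pm\infty$. So we can replace $\varphi_1$ by $\psi$. Put $X=\sum_iu_i\beta_ih_i$ and note that $\E X^2\leq\sum_i\beta_i^2h_i^2$.

If $p\geq2$, the inequalities of Khintchine and Jensen give
\[
\E|X|^p\lesssim_p\Big(\sum\nolimits_i\beta_i^2h_i^2\Big)^{p/2}\leq\sum\nolimits_i\beta_i^2|h_i|^p,
\]
and the assertion follows. If $p<2$, the function $s\mapsto\psi(\sqrt s)$ is increasing, concave and zero at $0$, hence subadditive. So $\E\psi(X)\leq\sum_i\psi(\beta_ih_i)\leq\sum_i\beta_i^p\psi(h_i)$, as each $\beta_i\leq1$.
\end{proof}

\subsection{The order of the overshoot constant}

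Theorem \ref{LP} shows that the volume bound gives the right order for these cones. It also shows that, for fixed $1<p<2$, the exponent of $C_p^d$ is larger than that of its dual cone.

\begin{theorem}
\label{LP}Let $d\geq2$.

\begin{enumerate}
\item If $1<p<\infty$ then $\omega(C_p^d)\asymp_p\Lambda(C_p^d)\asymp_pd^{\max\{1/p,1/2\}}$.

\item If $p\in\{1,\infty\}$ then $\omega(C_p^d)=d$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $C=C_p^d$, $r=\min\{p,2\}$ and $q=p/(p-1)$.

\textit{Lower bound.} For $p\geq2$ use Theorem \ref{LOW}. For $p<2$, let $v$ consist of $(1,0)$ and of the points $(1,x)$ with $x$ a coordinate vector. Then $|\det v|=1$, so $|K(v)|$ is the volume of $\{(t,x):\|x\|_p\leq t\leq1\}$. This set lies in $2^{1/p}$ times the unit ball of $\ell_p^d$, and that ball has volume
\[
\frac{(2\Gamma(1+1/p))^d}{\Gamma(1+d/p)}\leq2^d\Big(\frac{p\e}{d}\Big)^{d/p}.
\]
So in both cases $d^{1/r}\lesssim\Lambda(C)\leq\omega(C)$.

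\textit{Upper bound.} As $\sum_{m\leq d}m^{1/r-1}\leq rd^{1/r}$, by Theorem \ref{UP} it suffices to prove that
\begin{equation}
m|D(v)|^{1/m}\lesssim_pm^{1/r-1}\quad\text{for all }m\text{ and }v\in C^m.\label{GOAL}
\end{equation}
We can assume that $v\in\ri(C)^m$, by Remark \ref{PERT}, and that $|D(v)|>0$. Multiplying all the $v_i$ by one positive number does not change $D(v)$. So we can write
\[
v_i=\lambda_i(1,x_i),\qquad\sum\nolimits_i\lambda_i=1,\qquad\sum\nolimits_i\lambda_ix_i=(1-\delta)a,
\]
where $\lambda_i>0$, $\|x_i\|_p<1$, $\|a\|_p=1$ and $0<\delta\leq1$. Let $a^{\ast}$ have coordinates $\sgn(a_j)|a_j|^{p-1}$, so that $\|a^{\ast}\|_q=\langle a^{\ast},a\rangle=1$. Put $\delta_i=1-\langle a^{\ast},x_i\rangle$ and
\[
\Psi(h)=\sum\nolimits_j\varphi_{a_j}(h_j)=\frac{\|a+h\|_p^p-1}{p}-\langle a^{\ast},h\rangle.
\]
Then
\begin{equation}
0\leq\Psi(x_i-a)\leq\delta_i\quad\text{and}\quad\sum\nolimits_i\lambda_i\delta_i=\delta.\label{DEL}
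\end{equation}

Let $g\in C^{\ast}$ satisfy $g(\one\cdot v)\leq1$. Write $g(t,x)=\tau(t-\langle b,x\rangle)$ with $\tau\geq0$ and $\|b\|_q\leq1$, and put $\eta=1-\langle b,a\rangle\in[0,2]$. We have $g(\one\cdot v)=\tau(\delta+\eta-\delta\eta)$ and $\delta\eta\leq\min\{\eta,2\delta\}\leq\frac23(\delta+\eta)$. Hence
\begin{equation}
\tau(\delta+\eta)\leq3.\label{TAU}
\end{equation}
A direct expansion gives
\begin{equation}
g(v_i)=\tau\lambda_i\big(\delta_i+\eta-\langle b-a^{\ast},x_i-a\rangle\big),\label{EXP}
\end{equation}
and Young's inequality $\langle b,a+h\rangle\leq\|a+h\|_p^p/p+1/q$ gives
\begin{equation}
\langle b-a^{\ast},h\rangle\leq\Psi(h)+\eta\quad\text{for all }h.\label{YOU}
\end{equation}

Put $\mu_i=\lambda_i(1+\delta_i/\delta)$ and $\beta_i=\lambda_i\mu_i^{1/r-1}$. Then $\sum_i\mu_i=2$ and $\beta_i^r\leq\lambda_i$. Let $D'$ be the image of $D(v)$ under $\gamma\mapsto(\mu_i^{1/r-1}\gamma_i)_i$, and put $H=\sum_iu_i\beta_i(x_i-a)$. By (\ref{TAU}), (\ref{EXP}) and (\ref{YOU}), every $\gamma\in D'$ satisfies $|\langle\gamma,u\rangle|\leq Z(u)$, where
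\[
Z(u)=3\Big(\Big|\sum\nolimits_iu_i\beta_i\frac{\delta_i}{\delta}\Big|+\Big|\sum\nolimits_iu_i\beta_i\Big|+\frac{\Psi(H)+\Psi(-H)}{\delta}+1\Big).
\]
Both $\beta_i\delta_i/\delta$ and $\beta_i$ are at most $\mu_i^{1/r}$, and the vector $(\mu_i^{1/r})_i$ has Euclidean norm at most $2$ because $r\leq2$. So each of the first two terms in the bracket has expectation at most $2$. Lemma \ref{AVG}, applied to each coordinate, and (\ref{DEL}) give $\E\Psi(\pm H)\lesssim_p\delta$. Thus $\E Z\leq A_p$ for a constant $A_p$ depending only on $p$.

By Markov's inequality, $\{u\in[-1,1]^m:Z(u)\leq2A_p\}$ has volume at least $2^{m-1}\geq1$. This set is included in $2A_pB^{\circ}$, where $B=\cl(\co(D'\cup-D'))$. The Blaschke--Santal\'o inequality then gives $|D'|\leq|B|\leq(4\pi\e A_p/m)^m$. Finally,
\[
|D(v)|=|D'|\prod\nolimits_i\mu_i^{1-1/r}\leq|D'|\,(2/m)^{m(1-1/r)},
\]
which proves (\ref{GOAL}).

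2. These cones are polyhedral, so Theorem \ref{POLY} applies.
\end{proof}

\end{document}
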